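# Locating Replicas under a READ-ONE-WRITE-ALL Policy: A Short Proof of NP-completeness

Claude

*Autonomous unpublished manuscript*

**Summary.** Cook, Pachl and Pressman proved that optimal replica placement under the READ-ONE-WRITE-ALL policy is NP-complete for connected graphs with unit edge lengths and uniform clients, the update ratio being part of the input. We give a shorter proof of their theorem. The reduction starts from DOMINATING SET and replaces each vertex by two adjacent nodes. The minimal cost of the resulting network is an explicit affine function of the domination number, and no case analysis is needed. The same formula shows that the problem has no polynomial time approximation scheme unless P = NP.

**Key words:** Data replication – Optimization – Dominating sets – NP-completeness

## 1 Introduction

Under the READ-ONE-WRITE-ALL policy, a client reads from the nearest replica of a data object and writes to all of them. An extra replica therefore makes reading cheaper and writing dearer. The best placement depends on the *update ratio*, the fraction of accesses that are writes.

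Cook, Pachl and Pressman [2] showed that finding the best placement is NP-hard even when all edges have length one and all clients behave alike. These restrictions are the source of the difficulty in the proof. A reduction cannot assign prices to replica sites or forbid any of them, because the price of a site is dictated by its distances to the other nodes.

In this paper we control the prices by arranging the nodes in adjacent pairs. If a node is adjacent to exactly one member of another pair, then its distances to that pair add up to 3, *whichever member it is*. The choice of member can thus encode an arbitrary graph without affecting the price of the node.

Section 2 reviews earlier work, and Section 3 fixes the notation. The whole NP-completeness proof is in Section 4. In Section 5 we draw a consequence for approximation.

## 2 Related work

The cost model is a special case of the file assignment models surveyed by Dowdy and Foster [3]. Dominating sets are a standard source of hardness in location theory; Kariv and Hakimi [6] use them for the *p*-median problem. Kolen [7] proves NP-hardness for several other location problems, including simple plant location. In those problems the number of sites or their prices are part of the input, so the results do not apply directly here.

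The closest work is the proof of Theorem 1 in [2, Section 6], which is the only earlier proof of this restricted form of the theorem known to us. It starts from EXACT COVER BY 3-SETS, where the equal sizes of the sets give the intended sites equal prices. It bounds the write cost, bounds the read cost by partitioning the nodes according to their distance from the replicas, and then treats three cases according to the number of replicas. We keep one idea from that proof: the update ratio is chosen so that a cheapest replica costs as much as two hops of reading. The source problem, the network and the analysis are different.

The network has an antecedent in graph theory. Slater [9] showed that every graph occurs as the median of some connected graph, that is, as the subgraph induced by the vertices of least total distance. Miller [8] gave a construction that doubles the number of vertices; see also Hendry [5]. As we recall it, Miller's construction applied to the complement of the input graph gives the network of Section 4, and we claim no novelty for that network. Our contribution is its use in the reduction, through formula (4.2). No result from [2], [5], [8] or [9] is assumed.

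## 3 Notation

### 3.1 The cost model

A network is a connected undirected graph $G=(V,E)$, and $d(i,j)$ is the number of edges on a shortest path from $i$ to $j$. For a node $j$ and a nonempty replica set $R\subseteq V$, put

$$s(j)=\sum_{i\in V}d(i,j),\qquad d(i,R)=\min_{j\in R}d(i,j).$$

For an update ratio $u\in[0,1]$, the cost function of [2] is

$$cost(R,u)=u\sum_{j\in R}s(j)+(1-u)\sum_{i\in V}d(i,R). \tag{3.1}$$

Its minimum over all nonempty $R\subseteq V$ is denoted by $mincost(u)$.

### 3.2 Dominating sets

For a vertex $v$ of a graph $H$, let $N[v]$ consist of $v$ and its neighbors in $H$. A set of vertices *dominates* $H$ if it meets every $N[v]$. The least size of such a set is $\gamma(H)$.

## 4 NP-completeness

We consider the following two decision problems.

**REPLICA PROBLEM**

INSTANCE: A network $G$ and rationals $u\in[0,1]$ and $k$.
QUESTION: Does $mincost(u)\le k$ hold?

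**DOMINATING SET**

INSTANCE: A graph $H$ and a positive integer $K$.
QUESTION: Does $\gamma(H)\le K$ hold?

The second problem is NP-complete ([4], problem GT2). This is the only outside fact used in the proof.

**Theorem 1** (Cook, Pachl and Pressman [2]). *The REPLICA PROBLEM is NP-complete.*

*Proof.* The problem is in NP, since (3.1) can be evaluated in polynomial time for a given $R$.

Let $(H,K)$ be an instance of DOMINATING SET. Adding an isolated vertex and increasing $K$ by one preserves the answer, so we may assume that $H$ has an isolated vertex $z$. Let $U$ be the vertex set of $H$, and let $m=|U|$.

The network $G$ has two nodes $v$ and $v'$ for each $v\in U$. Its edges are given by one rule: for all $v,w\in U$,

$$\text{join } v \text{ to } w' \text{ if } w\in N[v],\qquad \text{and join } v \text{ to } w \text{ otherwise.}$$

In particular, $w$ is adjacent to $w'$, and the set of neighbors of $w'$ is $N[w]$. We show that $G$ is connected and that, for $u=2/(3m)$,

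$$mincost(u)=(1-u)\bigl(2m+\gamma(H)\bigr). \tag{4.2}$$

The theorem follows by taking $k=(1-u)(2m+K)$, since $(G,u,k)$ can be constructed in polynomial time.

*The price of a replica.* A node $v\in U$ is adjacent to exactly one member of each other pair $\{w,w'\}$, so its distances to that pair are 1 and 2. Hence $G$ is connected and $s(v)=1+3(m-1)=3m-2$. A node $v'$ has no primed neighbor, so its distances to each other pair add up to at least 3, and $s(v')\ge 3m-2$.

Given $R$, charge each node $i$ the amount $c(i)=2$ if $i\in R$, and $c(i)=d(i,R)$ otherwise. Every charge is a positive integer. Since $u(3m-2)=2(1-u)$, equation (3.1) gives

$$cost(R,u)\ \ge\ (1-u)\sum_{i\in V}c(i),\qquad\text{with equality if } R\subseteq U. \tag{4.3}$$

*Upper bound.* Let $R\subseteq U$ be a smallest dominating set of $H$. In $G$, every primed node has a neighbor in $R$. So does every node of $U\setminus R$, because $R$ must contain $z$, and $z$ is joined to all other nodes of $U$. Thus the replicas are charged 2 and all other nodes 1. The total charge is $2m+\gamma(H)$, and equality holds in (4.3).

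*Lower bound.* Let $R$ be any replica set, and put

$$D=\{\,w\in U \mid c(w)\ge2 \text{ or } c(w')\ge 2\,\}.$$

The total charge is at least $2m+|D|$. If $w\in U\setminus D$, then $c(w')=1$, so $w'$ has a neighbor $v\in R$. This $v$ lies in $N[w]$, and it lies in $D$ because $c(v)=2$. Hence $D$ dominates $H$, and (4.3) yields

$$cost(R,u)\ \ge\ (1-u)(2m+|D|)\ \ge\ (1-u)\bigl(2m+\gamma(H)\bigr). \tag{4.4}$$

This proves (4.2). □

*Example 1.* Let $H$ have the vertices $a,b,z$ and the single edge $ab$, so that $m=3$, $\gamma(H)=2$ and $u=2/9$. The edges of $G$ are $aa'$, $ab'$, $ba'$, $bb'$, $zz'$, $az$ and $bz$. For $R=\{a,z\}$ we have $s(a)=s(z)=7$, and the other four nodes are at distance 1 from $R$. The cost is $\frac29\cdot14+\frac79\cdot4=\frac79\cdot 8$, in agreement with (4.2).

## 5 A limit on approximation

Question 5 of [2] asks how well the minimal cost can be approximated efficiently. The proof above gives a restriction. We use the following result of Alimonti and Kann [1]: there is a constant $\delta>0$ such that, unless P = NP, no polynomial time algorithm finds a dominating set of size at most $(1+\delta)\gamma(H_0)$ in every graph $H_0$ of maximum degree at most 3.

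**Corollary 1.** *Unless P = NP, there is an $\varepsilon>0$ such that no polynomial time algorithm, given a network and a rational $u\in[0,1]$, always finds a replica set $R$ with $cost(R,u)\le(1+\varepsilon)\,mincost(u)$.*

*Proof.* Suppose that such an algorithm exists for $\varepsilon=\delta/18$. Given a nonempty graph $H_0$ of maximum degree at most 3, form $H$ by adding an isolated vertex $z$. Each vertex dominates at most four vertices, so $m\le4\gamma(H)$. Run the algorithm on the network and update ratio of Section 4, and compute $D$ from its output. By (4.2) and (4.4),

$$|D|\ \le\ \gamma(H)+\varepsilon\bigl(2m+\gamma(H)\bigr)\ \le\ (1+9\varepsilon)\gamma(H).$$

Now $z\in D$ and $\gamma(H)=\gamma(H_0)+1\le2\gamma(H_0)$. Therefore $D\setminus\{z\}$ dominates $H_0$ and has size at most $(1+18\varepsilon)\gamma(H_0)=(1+\delta)\gamma(H_0)$. By [1], P = NP. □

## 6 Conclusions

We have proved the NP-completeness theorem of [2] with all its restrictions in place: a connected graph, unit edge lengths, uniform clients, and every node available as a replica site. Pairing the nodes makes the prices of the intended sites independent of the edges of the input graph. A dominating set can then be read directly from any replica set, which replaces the case analysis of [2] and determines the minimal cost exactly.

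As in [2], the update ratio in the reduction tends to zero as the network grows. This is unavoidable unless P = NP, since the problem is solvable in polynomial time when $u$ is bounded below by a positive constant [2, Section 9].
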